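\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\intT}{\operatorname{int}(T)}

\title{A Shifted-Square Proof of the Second-Moment Recurrence\\
for Stochastically Rounded Reduction Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-square error of a sum computed on a fixed binary tree obeys an exact recurrence when each rounding is conditionally unbiased and disjoint subtrees use independent draws. This is the main theorem of Sao, Miniskar, Valero-Lara, Teranishi, and Seal. We prove it under the same hypotheses, including rounded product leaves, by one induction whose step is a chain of three equalities.

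The idea is to shift the error $e_v$ at node $v$ before squaring it, and to prove $\E[(t+e_v)^2]=t^2+\E[e_v^2]$ for every real $t$. The error of one child then serves as the shift for the other. This removes the preliminary proof that accumulated errors have mean zero, and the computation of covariances between subtrees. No martingale is constructed. The earlier proof is already short, so the saving is modest.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A rounded addition inherits two errors and creates a third. At a node $v$ of a reduction tree, with children $v_1,v_2$ and local rounding error $\xi_v$, the accumulated error is
\[
e_v=e_{v_1}+e_{v_2}+\xi_v .
\]
Fix the tree and its inputs. Suppose that, given the rounding draws below $v$, the local error has mean zero and variance $\psi_v(x_v)$, where $x_v$ is the value being rounded. Suppose also that disjoint subtrees use independent draws. Sao et al.\ \cite[Theorem~2.2]{Sao} show that $V_v:=\E[e_v^2]$ then satisfies
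\[
V_v=V_{v_1}+V_{v_2}+\E[\psi_v(x_v)] .
\]
Their error formulas for summation and matrix multiplication rest on this recurrence.

The natural way to prove it is to expand $e_v^2$. The expansion produces $\E[e_{v_1}e_{v_2}]$, which $V_{v_1}$ and $V_{v_2}$ do not determine, even for independent children. A second argument, about first moments throughout the subtrees, is therefore needed.

We work instead with the \emph{shifted second moment} $\E[(t+e_v)^2]$. Seen from one subtree, the error of its sibling is just a shift. A formula valid for all shifts can thus be applied to the two children in turn, and the recurrence appears as its constant term. The formula we use has the form of Steiner's classical parallel-axis identity \cite{BalazsToth}. Our contribution is only to take it as the induction hypothesis.

\subsection{Proof Workflow}

Table~\ref{tab:workflow} compares this route with the two simplest ones known to us. The first is the proof in \cite{Sao}. It is printed in three sentences, one of which states without proof that the child errors have mean zero. The table includes the easy induction that supplies this fact. The second combines the error expansion of Hallman and Ipsen \cite{HallmanIpsen} with the usual orthogonality argument, as in \cite[Theorem~8]{FloatLib}. Both establish an auxiliary fact about the whole subtree before they compute $V_v$. Here the computation of $V_v$ is itself the induction step, and this is the sense in which the proof is simpler.

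\begin{table}[ht]
\centering
\small
\caption{Three complete routes to the recurrence. Each uses conditional unbiasedness and subtree independence.}
\label{tab:workflow}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.19\textwidth}p{0.36\textwidth}p{0.37\textwidth}@{}}
\toprule
Route & Preliminary facts about the subtree & Computation of $V_v$ \\
\midrule
Cross terms & Every accumulated error has mean zero, by induction. & Expand $e_v^2$, remove the cross term with $\xi_v$, and factor $\E[e_{v_1}e_{v_2}]$. \\
Orthogonal sum & $e_v$ is the sum of the local errors, and any two of these are orthogonal. & Expand the square of that sum and regroup the diagonal by subtree. \\
Shifted square & None. & Average out $\xi_v$, $e_{v_2}$, and $e_{v_1}$ in one induction step. \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:recurrence} contains the model and the whole proof. Sections~\ref{sec:nu} and~\ref{sec:gemm} recover the two direct consequences drawn in \cite{Sao}. Section~\ref{sec:related} discusses earlier work, and Appendix~\ref{app:aux} shows where each hypothesis is needed.

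\section{Conditional Rounding Model}
\label{sec:model}

Fix a finite full binary tree $T$ with real leaf values $p=(p_1,\ldots,p_k)^\top$. A node $v$ has exact value $q_v$, the sum of the leaf values in its subtree, and computed value $\widehat q_v$. Its accumulated error is $e_v=\widehat q_v-q_v$. All expectations are over the rounding draws with $p$ fixed, so our $\E$ is the operator $\E_\xi[\,\cdot\mid p]$ of \cite{Sao}.

\subsection{The Exact Recurrence}
\label{sec:recurrence}

We use the model of \cite[Definition~2.1]{Sao}, written so that leaves and internal nodes share one notation.

\begin{definition}[Conditionally unbiased rounding]
\label{def:model}
Each node $v$ uses a random draw to round an operand $x_v$ to $\widehat q_v=x_v+\xi_v$. The operand is $x_i=p_i$ at a leaf $i$, and $x_v=\widehat q_{v_1}+\widehat q_{v_2}$ at an internal node with children $v_1,v_2$. Let $\F_v^-$ be the $\sigma$-algebra generated by the draws strictly below $v$; it is trivial at a leaf. We assume the following.
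\begin{itemize}
\item[(U)] At every node, $\E[\xi_v\mid\F_v^-]=0$ and $\E[\xi_v^2\mid\F_v^-]=\psi_v(x_v)$ for some function $\psi_v\geq0$.
\item[(I)] The draws in disjoint subtrees are independent.
\end{itemize}
\end{definition}

A pure summation leaf has $\xi_i=0$. At a rounded product leaf, $p_i$ is the exact product and $\xi_i$ is the error in rounding it. By construction, $e_v$ depends only on the draws in the subtree rooted at $v$, and
\[
e_i=\xi_i\quad\text{at a leaf},\qquad
e_v=e_{v_1}+e_{v_2}+\xi_v\quad\text{at an internal node}.
\]

\begin{theorem}[Exact second-moment recurrence; Sao et al.]
\label{thm:main}
Under Definition~\ref{def:model}, let $V_v=\E[e_v^2]\in[0,\infty]$. At a leaf, $V_i=\E[\xi_i^2]=\psi_i(p_i)$, which is zero for pure summation. At each internal node,
\begin{equation}
\label{eq:recurrence}
V_v=V_{v_1}+V_{v_2}+\E[\psi_v(x_v)].
\end{equation}
\end{theorem}

\begin{proof}
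We show, from the leaves upward, that
\begin{equation}
\label{eq:shift}
\E[(t+e_v)^2]=t^2+V_v\qquad\text{for all }t\in\mathbb R.
\end{equation}
Conditioning on $\F_v^-$ makes any $\F_v^-$-measurable $Z$ a constant, so (U) gives
\begin{equation}
\label{eq:local}
\E[(Z+\xi_v)^2\mid\F_v^-]=Z^2+\psi_v(x_v).
\end{equation}
At a leaf, taking $Z=t$ gives both the value of $V_i$ and~\eqref{eq:shift}. At an internal node,
\begin{align*}
\E[(t+e_v)^2]
&=\E[(t+e_{v_1}+e_{v_2})^2]+\E[\psi_v(x_v)]
&&\text{by~\eqref{eq:local} with }Z=t+e_{v_1}+e_{v_2},\\
&=\E[(t+e_{v_1})^2]+V_{v_2}+\E[\psi_v(x_v)]
&&\text{by~\eqref{eq:shift} at $v_2$ with shift }t+e_{v_1},\\
&=t^2+V_{v_1}+V_{v_2}+\E[\psi_v(x_v)]
&&\text{by~\eqref{eq:shift} at $v_1$ with shift }t.
\end{align*}
In the second line, (I) and Tonelli's theorem let us hold $e_{v_1}$ fixed while averaging over $e_{v_2}$. Setting $t=0$ gives~\eqref{eq:recurrence}. The last line therefore equals $t^2+V_v$, which is~\eqref{eq:shift} at $v$.
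\end{proof}

Every term in the chain is nonnegative and nothing is subtracted, so the equalities hold in $[0,\infty]$ without a prior check that $e_v$ is square-integrable. Unbiasedness of the computed sum is now a consequence: if $V_v<\infty$, the coefficient of $t$ in~\eqref{eq:shift} gives $\E[e_v]=0$.

The standard example is stochastic rounding with independent draws and no overflow. An operand $x$ between adjacent floating-point numbers $x_-<x_+$ is rounded up with probability $(x-x_-)/(x_+-x_-)$ and down otherwise. Then (U) holds with $\psi_v(x)=(x-x_-)(x_+-x)$.

\subsection{Constant-$\nu$ Model}
\label{sec:nu}

When the local variance is proportional to $x^2$, solving the recurrence requires $\E[x_v^2]$. This is another shifted second moment, and the chain above has already computed it. We thus recover \cite[Corollary~2.3]{Sao}. Below, $u_a,u_p$ are the unit roundoffs for additions and products, and $\nu_a,\nu_p\geq0$ are constants, with $\nu_p=0$ for pure summation. We write $\intT$ for the set of internal nodes and $d(v)$ for the depth of $v$.

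\begin{corollary}[Constant-$\nu$ solution; Sao et al.]
\label{cor:nu}
Under Definition~\ref{def:model}, suppose that $\psi_v(x)=\nu_au_a^2x^2$ at internal nodes and $V_i=\nu_pu_p^2p_i^2$ at leaves. With $\omega=1+\nu_au_a^2$,
\begin{align}
V_v&=\omega(V_{v_1}+V_{v_2})+\nu_au_a^2q_v^2
\qquad(v\in\intT),\label{eq:nu-rec}\\
V_{\rm root}&=\nu_pu_p^2\sum_{i=1}^k\omega^{d(i)}p_i^2
+\nu_au_a^2\sum_{v\in\intT}\omega^{d(v)}q_v^2.\label{eq:nu-sol}
\end{align}
\end{corollary}

\begin{proof}
The last two steps of the chain evaluate $\E[(t+e_{v_1}+e_{v_2})^2]$ as $t^2+V_{v_1}+V_{v_2}$. At $t=q_v$ this quantity is $\E[x_v^2]$, so~\eqref{eq:recurrence} becomes~\eqref{eq:nu-rec}. Repeated substitution multiplies the contribution of a node by $\omega$ once for each edge above it, which gives~\eqref{eq:nu-sol}.
\end{proof}

If $T$ has height $h$, all weights in~\eqref{eq:nu-sol} lie between $1$ and $\exp(h\nu_au_a^2)$. For bounded $\nu_a$ and $hu_a^2\to0$, replacing them by one therefore changes $V_{\rm root}$ by a factor $1+O(hu_a^2)$. This is the leading-order formula of \cite{Sao}.

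\section{General Matrix--Matrix Multiplication (GEMM)}
\label{sec:gemm}

An entry of $C=AB$ is a reduction with leaf values $A_{i\ell}B_{\ell j}$. The matrix identity \cite[Theorem~4.1]{Sao} follows entry by entry, as it does there.

\begin{corollary}[Exact GEMM second moment; Sao et al.]
Fix real matrices $A$ and $B$, and suppose that each entry of the computed product $\widehat C$ comes from a reduction obeying Definition~\ref{def:model}. Let $\Sigma_p$ and $\Sigma_a$ be the totals of $\E[\psi_v(x_v)]$ over the leaves and over the internal nodes, respectively, of all these reductions. Then
\[
\E\bigl[\|\widehat C-C\|_F^2\bigr]=\Sigma_p+\Sigma_a .
\]
\end{corollary}

\begin{proof}
For one entry, iterating Theorem~\ref{thm:main} gives $V_{\rm root}=\sum_v\E[\psi_v(x_v)]$, with the sum over all nodes. The squared Frobenius norm is the sum of the squared root errors.
\end{proof}

\section{Related Work}
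\label{sec:related}

\subsection{Probabilistic Roundoff}

The closest work is that of Sao et al.\ \cite{Sao}, to whom the model, the theorem, and both corollaries are due. The first equality in our chain is their conditioning step. The other two replace their appeal to zero-mean child errors and the vanishing of $\E[e_{v_1}e_{v_2}]$.

Connolly, Higham, and Mary prove that stochastic rounding has mean-independent errors and computes inner products without bias \cite{CHM}. El~Arar et al.\ compute the local variance and bound the variance of inner products and Horner evaluation \cite{ElArar}. On a general summation tree, Hallman and Ipsen write the error as the sum of the local errors and, assuming mean independence, treat it as a martingale \cite{HallmanIpsen}. George, Adkisson, and Anandkumar formalize a second-moment bound for square-integrable martingale differences by showing that their cross terms vanish \cite[Theorem~8]{FloatLib}. De Oliveira Castro et al.\ use structural induction, as we do, but they carry a martingale through the computation in order to obtain tail bounds \cite{SumProduct}.

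\subsection{Shifted Second Moments}

Steiner's identity states that $\E[(X-c)^2]=\operatorname{Var}(X)+(\E[X]-c)^2$ for square-integrable $X$ and real $c$; see \cite{BalazsToth}. Ordinarily one would deduce~\eqref{eq:shift} from it after proving $\E[e_v]=0$, and we reverse that order. Carrying a whole quadratic function through a recursion, while unbiased noise changes only its constant term, is also familiar from linear--quadratic control \cite{Bertsekas}. We have not seen this device applied to the reduction-tree recurrence. None of the results cited in this section is assumed in our proofs.

\section{Summary and Limitations}
\label{sec:conclusion}

Under (U) and (I), the error of a subtree raises the expected square of any fixed shift by the same amount $V_v$. Applying this fact to each child, and its one-rounding form to the parent, proves both the fact at the parent and the exact recurrence.

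\subsection{Limitations}

\begin{itemize}
\item The simplification is in the structure of a complete proof. Ours takes more space than the three sentences printed in \cite{Sao}, which leave the induction on means to the reader. The information in that induction is still present, as the absence of a linear term in~\eqref{eq:shift}.
\item Deterministic round-to-nearest generally violates (U), so the proof says nothing about the empirical calibration in \cite{Sao}.
\item We treat second moments only. For bounded rounding errors, the martingale approach also gives exponential tail bounds.
\end{itemize}

\appendix
\section{Auxiliary Examples}
\label{app:aux}

The chain uses conditional unbiasedness at $v$, independence of the two children, and unbiasedness below $v$. None of these can simply be deleted. Take two leaves $1,2$ under a root $v$, and let $\varepsilon$ be a uniform random sign. Each row below violates only the stated condition, and~\eqref{eq:recurrence} fails.

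\begin{center}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Condition violated & $\xi_1$ & $\xi_2$ & $\xi_v$ & $V_v$ & $V_1+V_2+\E[\psi_v(x_v)]$ \\
\midrule
Zero conditional mean at $v$ & $\varepsilon$ & $0$ & $-\varepsilon$ & $0$ & $2$ \\
Independence of the children & $\varepsilon$ & $\varepsilon$ & $0$ & $4$ & $2$ \\
Zero mean below $v$ & $1$ & $1$ & $0$ & $4$ & $2$ \\
\bottomrule
\end{tabular}
\end{center}

\end{document}
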